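# PROPAGATION OF BELIEF FUNCTIONS: A SQUARE-ROOT LAW FOR THE LENGTH OF MESSAGES

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

This paper asks how much the nodes of a qualitative Markov tree must communicate in order to combine their belief functions. Theorem 4.1 of Shenoy, Shafer and Mellouli[1] shows that messages between neighbors suffice. But if the partitions have $q$ cells, one such message can have $2^q-1$ focal elements. We show that on a tree with $N$ nodes, accuracy $\varepsilon$ can be reached with messages of length about $\sqrt N/\varepsilon$, times a polynomial in $q$, however severely the evidence conflicts. We also show that no scheme can improve the exponent of $N$ or of $1/\varepsilon$, and that a scheme whose messages travel only toward the root needs about $N/\varepsilon^2$.

The results are as follows. A *word* is a set of cells, an index or a floating-point number.

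| Task | Words per link that suffice | Bits needed on some link |
|---|---|---|
| One degree of belief, messages toward the root only | $O(qN/\varepsilon^2)$ | $\Omega(qN/\varepsilon^2)$ |
| One degree of belief | $O(q(\sqrt N/\varepsilon+\log q))$ | $\Omega(\sqrt{qN}/\varepsilon)$ |
| The coarsenings at all nodes | $O(q(\sqrt N/\varepsilon+1/\varepsilon^2+\log q))$ | $\Omega(\sqrt{qN}/\varepsilon)$ and $\Omega(q/\varepsilon^2)$ |

The lower bounds hold when $N/\varepsilon^2$ (for the last one, $1/\varepsilon^2$) lies between $q$ and any fixed power of $q$.

Exact combination is #P-hard (Orponen[3]). The Monte Carlo method of Wilson[4] is efficient when the weight of conflict is bounded. Moral and Wilson[5] use Markov chains for higher conflict, and Bauer[6] compares ways of reducing the number of focal elements. The strongest guarantees come from the counting algorithms of Arenas et al.[7], Meel and de Colnet[8], and Vatsa and Eiers[9], which apply because a tree automaton can test whether focal elements are consistent. Polynomial-time approximation is therefore not our contribution. The best of these algorithms keep a number of samples proportional to $N/\varepsilon^2$, and the first upper bound in the table is an adaptation of their approach. Our contribution is the reduction to $\sqrt N/\varepsilon$, together with the lower bounds in $N$.

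The idea that a reply can turn $1/\varepsilon^2$ into $1/\varepsilon$ is due to Gopalan et al.[10], who study two parties estimating an expectation with additive error. In our problem there are $N$ parties, and Dempster's rule conditions on an event whose probability may be exponentially small. We also borrow their idea of reducing from the Gap-Hamming problem by a change of basis. Our sampling weights descend from Karp, Luby and Madras[11], Veach and Guibas[12], and Badanidiyuru et al.[13]. Steering a sampler by approximate messages is familiar in particle filtering (see Heng et al.[14]).

Sections II and III set out what we need about belief functions and qualitative Markov trees. Section IV describes propagation within a piece of the tree, Section V proves the main theorem, and Section VI proves the lower bounds.

## II. Belief Functions

Let $\Theta$ be a finite frame. A *belief function* is given by a probability distribution $m$ on non-empty subsets of $\Theta$; the sets of positive mass are its *focal elements*. We write $\mathrm{Bel}(A)=\sum_{F\subseteq A}m(F)$ and $\mathrm{Pl}(A)=1-\mathrm{Bel}(\Theta\setminus A)$. The *orthogonal sum* of several belief functions is obtained by drawing their focal elements independently, intersecting them, and conditioning on a non-empty result.

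A belief function is *carried* by a partition $\wp$ if its focal elements are unions of cells of $\wp$. We identify such unions with subsets of $\wp$. The *coarsening* of a belief function to $\wp$ replaces each focal element by the set of cells that meet it.

Our messages will be unnormalized. A *list* $\lambda$ on $\wp$ is a finite family of entries $e$, each with a positive mass $\lambda(e)$ and a set $S(e)\subseteq\wp$. Sets may be repeated or empty. For $A\subseteq\wp$, let $\lambda[A]$ be the total mass of the entries whose sets meet $A$, and write $\lambda[x]$ for $\lambda[\{x\}]$.

Suppose $|\wp|\le q$. The *thinning* of $\lambda$ with integer parameter $u$ is the following random list $\nu$. For each cell $x$ with $\lambda[x]>0$, draw $u$ entries independently from those whose sets contain $x$, with probabilities proportional to mass. A draw with set $S$ gives an entry of $\nu$ with set $S$ and mass
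$$\Big(u\sum_{y\in S}1/\lambda[y]\Big)^{-1}.$$
For each such $x$, also add an entry with set $\{x\}$ and mass $\lambda[x]/(qu)$. Finally, round each mass up to a floating-point number, by a factor of at most $1+1/u$. The result has at most $q(u+1)$ entries.

**Theorem 2.1.** There is an absolute constant $C$ such that the following holds for $u\ge C\log(2q)$. If $\lambda[A]=0$, then $\nu[A]=0$. Otherwise $X=\nu[A]/\lambda[A]$ is always positive, and
$$EX^4\le e^{C/u},\qquad EX^{-4}\le e^{C/u}.$$

**Proof:** The first statement is clear. Suppose $\lambda[A]>0$. Before rounding, $X=X_0+\beta$, where $X_0$ comes from the draws and $\beta$ from the added singletons. Since
$$\lambda[A]\le\sum_{x\in A}\lambda[x]\le q\lambda[A],$$
the constant $\beta$ lies between $1/(qu)$ and $1/u$.

An entry $e$ is drawn $u\lambda(e)\sum_{x\in S(e)}1/\lambda[x]$ times on average, so $EX_0=1$. A draw whose set contains some $y\in A$ has mass at most $\lambda[y]/u\le\lambda[A]/u$. Thus $X_0$ is a sum of independent variables in $[0,1/u]$. The standard bounds for such sums give, for $u\ge4$,
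$$\operatorname{Var}X_0\le 1/u,\qquad \Pr[X_0\le 1/2]\le e^{-u/8},\qquad Ee^{4X_0}\le e^{u(e^{4/u}-1)}\le e^{4+16/u}.$$
From $y^4\le e^{4(y-1)}$ we get $E(X_0+\beta)^4\le e^{20/u}$.

By Taylor's theorem, $y^{-4}\le1-4(y-1)+640(y-1)^2$ for $y\ge1/2$, and this quadratic is positive everywhere. Hence
$$E(X_0+\beta)^{-4}\le1+1280/u+(qu)^4e^{-u/8}.$$
The last term is at most $1/u$ if $C$ is large. Rounding multiplies $X^4$ by at most $e^{4/u}$ and does not increase $X^{-4}$. Q.E.D.

From now on we assume $u\ge C\log(2q)$.

## III. Qualitative Markov Trees

Let $T$ be a tree with node set $J$ and a partition $\wp_i$ at each node $i$. For $J'\subseteq J$, let $\wp(J')$ be the coarsest common refinement of the partitions at the nodes of $J'$. Following [1, 2], $T$ is a *qualitative Markov tree* if the following holds for all disjoint $J_1,J_2,J_3$ such that $J_3$ separates $J_1$ from $J_2$: whenever a cell of $\wp(J_1)$ and a cell of $\wp(J_2)$ both meet a cell of $\wp(J_3)$, the three cells have a common point. We use only one familiar consequence.

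**Theorem 3.1.** If cells $x_i\in\wp_i$ are chosen so that $x_i\cap x_j\ne\emptyset$ for all neighbors $i,j$, then $\bigcap_{i\in J}x_i\ne\emptyset$.

**Proof:** Grow a connected set $U$ one node at a time, keeping $\bigcap_{i\in U}x_i$ non-empty. Sets of one or two nodes are immediate. To add a node $j$ adjacent to $i\in U$, apply the definition to $\{j\}$, $U\setminus\{i\}$ and $\{i\}$. Q.E.D.

Given sets $F_i\subseteq\wp_i$, call such a choice of cells a *selection* if $x_i\in F_i$ for all $i$. By Theorem 3.1, a cell meets the subset $\bigcap_iF_i$ of $\Theta$ exactly when it occurs in a selection.

For neighbors $j,k$ and $S\subseteq\wp_k$, let $S^{\downarrow j}$ be the set of cells of $\wp_j$ that meet a cell in $S$. For $B\subseteq\wp_j$,
$$B\text{ meets }S^{\downarrow j}\iff S\text{ meets }B^{\downarrow k}.\tag{3.1}$$
Choose a root $n$ and define, from the leaves upward,
$$S_j=F_j\cap\bigcap_{k\text{ child of }j}S_k^{\downarrow j}.\tag{3.2}$$
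By induction, $S_j$ consists of the cells at $j$ that occur in selections on the subtree with top $j$.

Applying (3.1) along the path from $n$ to $j$ gives the *cutting property*. Fix $D\subseteq\wp_n$ and the sets $F_i$ outside the subtree with top $j$. Then there is a set $B\subseteq\wp_j$ such that, whatever set is used for $S_j$,
$$S_n\text{ meets }D\iff S_j\text{ meets }B.\tag{3.3}$$

We may assume that each node has at most two children. Indeed, a node with more can be replaced by a chain of copies with the same partition, all but one holding the vacuous belief function. Selections correspond one to one, so Theorem 3.1 remains valid. The new tree has at most $2|J|$ nodes, and one processor simulates all the copies of a node.

## IV. Propagation within a Block

A *block* is a connected set $U$ of nodes. Let $r$ be its top node. In this section, "child" means child in $U$.

Suppose each $j\in U$ holds a list $\mu_j$ on $\wp_j$. A *configuration* $\omega$ chooses an entry $\omega_j$, with set $F_j$, at each $j\in U$. Its mass is $\mu(\omega)=\prod_j\mu_j(\omega_j)$, and (3.2) defines sets $S_j(\omega)$. We regard $\mu$ as a list on $\wp_r$ whose entries are the configurations, with sets $S_r(\omega)$. This is the exact message of the block, and we want a short, unbiased substitute for it.

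The first step is a rough upward pass.

**Rule 1:**

*If* $j\in U$ has received a list $\nu_k$ from each child $k$,

*then* it forms the list $\lambda_j$ whose entries consist of an entry of $\mu_j$ and an entry of each $\nu_k$, with masses multiplied and sets combined as in (3.2). If $j\ne r$, it sends a thinning $\nu_j$ of $\lambda_j$ to its parent.

We call these lists the *guide* and denote them by $G$. Put $\kappa=e^{C|U|/u}$.

**Theorem 4.1.** We have $\lambda_j[A]>0$ exactly when $S_j(\omega)$ meets $A$ for some $\omega$. If $A\subseteq\wp_r$ and $\mu[A]>0$, then $E(\lambda_r[A]/\mu[A])^{\pm4}\le\kappa$.

**Proof:** The first statement follows by induction from Theorem 2.1 and the identity $\lambda_j[x]=\mu_j[x]\prod_k\nu_k[\{x\}^{\downarrow k}]$.

For the second, perform the thinnings one at a time, children first. At each stage, replace every maximal thinned subtree, with top $k$, by a leaf holding $\nu_k$. Consider the total mass of the configurations of this reduced block whose set at $r$ meets $A$. It starts at $\mu[A]$ and ends at $\lambda_r[A]$.

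By (3.3), the thinning at $j$ changes this mass from $\sum_B\alpha(B)\lambda_j[B]$ to $\sum_B\alpha(B)\nu_j[B]$, with coefficients $\alpha(B)\ge0$ fixed by the earlier stages. The ratio of the new value to the old is a convex combination of ratios $\nu_j[B]/\lambda_j[B]$. By convexity and Theorem 2.1, its conditional moments of order $\pm4$ are at most $e^{C/u}$. Multiply over the stages. Q.E.D.

The second step uses the guide to draw fresh configurations, with a weight that corrects the guide's errors.

**Rule 2:**

*If* $j$ is called with a set $A_j$ such that $\lambda_j[A_j]>0$,

*then* it draws an entry of $\lambda_j$ from those meeting $A_j$, with probability proportional to mass. This entry consists of an entry $\omega_j$ of $\mu_j$, with set $F_j$, and a provisional entry $\xi_k$ of $\nu_k$ for each child $k$. An only child $k$ is now called with $A_k=(A_j\cap F_j)^{\downarrow k}$. If there are two children $k,k'$, then $k$ is called with
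$$A_k=\big(A_j\cap F_j\cap S(\xi_{k'})^{\downarrow j}\big)^{\downarrow k},$$
and after $k$ has returned $S_k$, the child $k'$ is called with
$$A_{k'}=\big(A_j\cap F_j\cap S_k^{\downarrow j}\big)^{\downarrow k'}.$$
Finally, $j$ returns the set $S_j$ of (3.2) and the number $R_j=\rho_j\prod_{k\text{ child of }j}R_k$. Here $\rho_j=\lambda_j[A_j]/\nu_j[A_j]$ for $j\ne r$, and $\rho_r=1$.

Every call made in this way is legitimate, and the returned set $S_j$ meets $A_j$. To see this, let the *current set* of a child $k$ be $S(\xi_k)$ before it returns and $S_k$ afterward. Initially, $A_j\cap F_j$ and the projections of the current sets have a cell in common. By (3.1), the current set of the next child $k$ meets $A_k$. So $\nu_k[A_k]>0$, and hence $\lambda_k[A_k]>0$. By induction $S_k$ meets $A_k$, and by (3.1) there is again a cell in common.

**Theorem 4.2.** Suppose $\mu[A]>0$. Call $r$ with $A$, let $\hat\omega$ be the configuration drawn, and let $R=R_r$. For each $\omega$ such that $S_r(\omega)$ meets $A$,
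$$E[R\,1\{\hat\omega=\omega\}\mid G]=\frac{\mu(\omega)}{\lambda_r[A]},\qquad E[R^2\,1\{\hat\omega=\omega\}\mid G]=\frac{\mu(\omega)\,Y_A(\omega)}{\lambda_r[A]},$$
where $Y_A(\omega)$ is a function of the guide satisfying $E\,Y_A(\omega)^4\le\kappa$.

**Proof:** Fix $G$ and $\omega$, and order the nodes as they are called. With $S_k=S_k(\omega)$, the formulas of Rule 2 determine $A_k$ from the entries $\xi_l$ with $l$ later than $k$. Call $\xi_k$ *admissible* if its set meets $A_k$.

We claim that if $\xi_l$ is admissible for every $l$ later than $k$, then $S_k(\omega)$ meets $A_k$. By (3.1) we have two facts.

- If $k$ is the last or only child of $j$, then $S_k(\omega)$ meets $A_k$ exactly when $S_j(\omega)$ meets $A_j$.
- If $k$ is the first of two children $k,k'$, then $S_k(\omega)$ meets $A_k$ exactly when $\xi_{k'}$ is admissible.

Climb from $k$ by the first fact until we reach either $r$ or the first of two children. At $r$ the assertion holds by hypothesis. In the other case the sibling is later than $k$, and the second fact applies. This proves the claim.

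In the situation of the claim, $\nu_k[A_k]>0$ by Theorems 4.1 and 2.1. So we can draw admissible entries $\xi_k$ in *reverse* order, each with probability $\nu_k(\xi_k)/\nu_k[A_k]$. It follows that
$$Q(\xi)=\prod_{k\ne r}\frac{\nu_k(\xi_k)}{\nu_k[A_k]}$$
is a probability distribution on the families $\xi$ whose members are all admissible.

These families describe exactly the runs of Rule 2 that produce $\omega$. We saw above that the entries of a run are admissible. Conversely, given such a family, the entry to be drawn at $j$ meets $A_j$. If $j$ has children, this is the admissibility of its first child's entry, and otherwise it is the claim.

The run described by $\xi$ has probability
$$\mu(\omega)\prod_{k\ne r}\nu_k(\xi_k)\Big/\prod_{j\in U}\lambda_j[A_j].$$
Multiplying by $R=\prod_{k\ne r}\rho_k$ gives $\mu(\omega)Q(\xi)/\lambda_r[A]$. Summing over $\xi$ proves both identities, with $Y_A(\omega)=E_QR$.

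By Jensen's inequality, it remains to show that $E\,E_QR^4\le\kappa$. Keep $\omega$ fixed and generate $G$ and $\xi$ together in reverse order, at each node first $\nu_k$ and then $\xi_k$. This gives the correct joint distribution, because children precede their parents in reverse order and the thinnings do not use $\xi$. When $\nu_k$ is about to be generated, both $\lambda_k$ and $A_k$ are already determined, and $\lambda_k[A_k]>0$. By Theorem 2.1, the conditional mean of $\rho_k^4$ is at most $e^{C/u}$. Multiply over $k$. Q.E.D.

The third step produces the message $\mu^*$ of the block. It has an integer parameter $t$.

**Rule 3:**

*If* the guide is complete,

*then* for each cell $x$ with $\lambda_r[x]>0$, node $r$ is called $t$ times independently with $\{x\}$. A call producing $\omega$ and $R$ gives an entry of $\mu^*$ with label $\omega$, set $S=S_r(\omega)$, and mass
$$\frac{R}{t\,h(S)},\qquad\text{where }h(S)=\sum_{y\in S}\frac1{\lambda_r[y]}.$$

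Labels are not transmitted; each node remembers its own part of each call. For a function $f$ of configurations, let $\mu(f)$ and $\mu^*(f)$ be the sums of $f$ weighted by mass.

**Theorem 4.3.** If $f(\omega)=0$ whenever $S_r(\omega)$ is empty, then $E\mu^*(f)=\mu(f)$ and
$$\operatorname{Var}\mu^*(f)\le\frac\kappa t\sum_{\omega:\,S_r(\omega)\neq\emptyset}\mu(\omega)f(\omega)^2\min_{y\in S_r(\omega)}\mu[y].$$

**Proof:** Write $S$ for a non-empty $S_r(\omega)$. By Theorem 4.2, the expected mass given to $\omega$, conditional on $G$, is
$$\sum_{x\in S}\frac{\mu(\omega)}{\lambda_r[x]h(S)}=\mu(\omega).$$
So $E[\mu^*(f)\mid G]=\mu(f)$ for every guide. The calls are independent given $G$, and therefore
$$\operatorname{Var}\mu^*(f)\le\frac1t\sum_\omega\mu(\omega)f(\omega)^2\;E\sum_{x\in S}\frac{Y_{\{x\}}(\omega)}{\lambda_r[x]\,h(S)^2}.$$

Fix $\omega$. Put $a=\sum_{y\in S}1/\mu[y]$, $\pi_y=1/(a\mu[y])$ and $z_y=\mu[y]/\lambda_r[y]$. Then $\sum_{y\in S}\pi_y=1$ and $h(S)=a\sum_{y\in S}\pi_yz_y$. By convexity of $z^{-2}$, the inner sum is at most
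$$\frac1a\sum_{x,y\in S}\pi_x\pi_y\,z_x\,Y_{\{x\}}(\omega)\,z_y^{-2}.$$
Hölder's inequality with exponents $4,4,2$, together with Theorems 4.1 and 4.2, bounds its mean by $\kappa/a$. Finally, $1/a\le\min_{y\in S}\mu[y]$. Q.E.D.

The numbers $R_j$ and the masses in Rule 3 must be rounded before they are sent. We round at random, preserving the mean, with relative error at most $1/u$. Given the guide and the draws of a call, this preserves first moments and multiplies second moments by at most $(1+u^{-2})^{|U|+1}\le e^{|U|/u}$. So Theorems 4.2 and 4.3 remain true with a larger $C$, which we now fix.

## V. Propagating Belief Functions with Short Messages

Suppose a processor at each node $i$ holds a belief function $\mathrm{Bel}_i$, with mass function $m_i$, carried by $\wp_i$. Let $\mathrm{Bel}^T$ be their orthogonal sum, which we assume exists, and let $\mathrm{Pl}^T$ be its plausibility function.

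A block of $\ell$ nodes needs a guide with $u$ of order $\ell$. With such a guide, Theorem 4.3 says that the whole block contributes no more variance than a single sampling step, up to a constant. There are about $N/\ell$ blocks, so $t$ should be of order $N/(\ell\varepsilon^2)$. The two costs balance at $\ell=\sqrt N/\varepsilon$.

**Theorem 5.1.** Let $T$ be a qualitative Markov tree with $N$ nodes whose partitions have at most $q$ cells. Let $n$ be a node and let $0<\varepsilon\le1$.

**(a)** With $O(q(\sqrt N/\varepsilon+1/\varepsilon^2+\log q))$ words per link, the processors can generate a random belief function $\mathrm{Bel}^*$ on $\Theta$ whose coarsening to $\wp_i$ is known to node $i$, for every $i$. For each $A\subseteq\Theta$ and each $D\subseteq\wp_n$, each of the inequalities
$$|\mathrm{Bel}^*(A)-\mathrm{Bel}^T(A)|\le\varepsilon,\qquad|\mathrm{Pl}^*(D)-\mathrm{Pl}^T(D)|\le\varepsilon\,\mathrm{Pl}^T(D)$$
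holds with probability at least $9/10$.

**(b)** If $D\subseteq\wp_n$ is specified in advance, then $O(q(\sqrt N/\varepsilon+\log q))$ words per link suffice for node $n$ to find $\mathrm{Pl}^T(D)$ with relative error $\varepsilon$, with probability at least $9/10$. This gives the belief in the complement of $D$ to within $\varepsilon$.

**(c)** With one message of $O(qN/\varepsilon^2)$ words on each link, directed toward $n$, node $n$ can obtain the coarsening to $\wp_n$ of a belief function with the guarantees of (a).

**Proof:** Root the tree at $n$ and reduce to two children per node, so that there are at most $2N$ nodes. An *assignment* chooses a focal element $F_i$ at every node. Let $m=\prod_im_i$, and let $I=\bigcap_iF_i\subseteq\Theta$. For $D\subseteq\wp_n$, let $\chi_D$ indicate that $S_n$ meets $D$, and put $Z(D)=m(\chi_D)$. By Theorem 3.1, $\chi_{\wp_n}$ indicates that $I\neq\emptyset$, and
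$$\mathrm{Pl}^T(D)=Z(D)/Z(\wp_n).$$

*The scheme.* Fix an integer $\ell\ge1$. Working upward, join each node to the unfinished groups of its children. Declare the resulting group a block if it has at least $\ell$ nodes or contains $n$. This gives $p\le2N/\ell+1$ blocks, each with fewer than $2\ell$ nodes. Take
$$u=\lceil C\max(2\ell,\log 2q)\rceil,\qquad t=\lceil2000\,p/\varepsilon^2\rceil,$$
so that $\kappa\le e$ in every block.

Process the blocks from the bottom up. Node $j$ forms $\mu_j$ by combining $m_j$, as in Rule 1, with the messages of its children in other blocks. The block applies Rules 1–3, and its top node sends $\mu^*$ to its parent. By following labels, each entry of $\mu^*$ determines focal elements throughout the subtree below, and its set is the one that (3.2) gives for them.

*The variance.* After $s$ blocks, let $M_s$ be the following measure on assignments: take the product of the messages of the maximal finished subtrees and of the $m_i$ at all other nodes. Then $M_0=m$, and $M_p$ is given by the final list at $n$.

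Let $\varphi$ be a function of assignments with $|\varphi|\le\chi_D$. Condition on the first $s-1$ blocks, and let $r$ be the top of the next. Summing $\varphi$ over everything outside the subtree with top $r$ gives a function $f$ such that
$$M_{s-1}(\varphi)=\mu(f),\qquad M_s(\varphi)=\mu^*(f).$$
By (3.3), the same summation turns $\chi_D$ into $g(S_r(\omega))$, where
$$g(S)=\sum_B\alpha(B)\,1\{S\text{ meets }B\},\qquad\alpha(B)\ge0.$$
Thus $|f(\omega)|\le g(S_r(\omega))$, and
$$\sum_\omega\mu(\omega)g(S_r(\omega))=\sum_B\alpha(B)\mu[B]=M_{s-1}(\chi_D).$$

If $S$ meets $B$, then $\min_{y\in S}\mu[y]\le\mu[B]$. Hence $g(S)\min_{y\in S}\mu[y]\le M_{s-1}(\chi_D)$. Theorem 4.3 now shows that $M_s(\varphi)$ is a martingale whose $s$th increment has conditional variance at most $(e/t)M_{s-1}(\chi_D)^2$.

Taking $\varphi=\chi_D$ gives $EM_s(\chi_D)^2\le(1+e/t)^sZ(D)^2$. Summing the variances of the increments gives, for general $\varphi$,
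$$EM_p(\varphi)=m(\varphi),\qquad\operatorname{Var}M_p(\varphi)\le\big((1+e/t)^p-1\big)Z(D)^2\le\frac{\varepsilon^2Z(D)^2}{360}.\tag{5.1}$$
By Chebyshev's inequality, the error exceeds $\varepsilon Z(D)/3$ with probability at most $1/40$.

*The guarantees.* Let $\mathrm{Bel}^*$ be given by the distribution of $I$ under $M_p$, normalized (and let it be vacuous if $M_p=0$). Applying (5.1) to $\chi_D$ and to $\chi_{\wp_n}$ gives the bound on $\mathrm{Pl}^*(D)$. For the bound on $\mathrm{Bel}^*(A)$, apply it to $\chi_{\wp_n}$ and to
$$\varphi=\chi_{\wp_n}\cdot\big(1\{I\subseteq A\}-\mathrm{Bel}^T(A)\big).$$
Here $m(\varphi)=0$, and $\mathrm{Bel}^*(A)-\mathrm{Bel}^T(A)=M_p(\varphi)/M_p(\chi_{\wp_n})$.

*Part (c).* Take $\ell=1$. Every block is a single node, so only the messages $\mu^*$ cross links. Each has at most $qt=O(qN/\varepsilon^2)$ entries.

*Part (a).* Take $\ell=\lceil\sqrt N/\varepsilon\rceil$. A link carries at most one guide list and $qt$ calls and returns, or else one block message. This is $O(q(u+t))$ words, which is the stated bound.

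One more downward pass delivers the coarsenings. For each of the at most $qt$ final entries, put $B_n=\wp_n$. Each node $j$ sends each child $k$ the mass of the entry, the index of the call at $k$ that contributed to it, and the set
$$B_k=\big(B_j\cap F_j\cap S_{k'}^{\downarrow j}\big)^{\downarrow k}.$$
Here $k'$ is the other child, and its term is omitted if there is none. Then $B_k\cap S_k$ consists of the cells at $k$ that occur in selections, which are the cells that meet $I$. This pass costs $O(qt)$ words per link.

*Part (b).* If $\varepsilon\sqrt N\ge1$, then $1/\varepsilon^2\le\sqrt N/\varepsilon$ and (a) suffices. Otherwise treat the whole tree as one block, with $u=\lceil C\max(2\sqrt N/\varepsilon,\log2q)\rceil$. Then $\kappa\le e^{\varepsilon\sqrt N}\le1+2\varepsilon\sqrt N$.

If $\lambda_n[D]=0$, then $Z(D)=0$ by Theorem 4.1. If not, call $n$ with $D$ and put $W=\lambda_n[D]R$. Theorems 4.1 and 4.2 and Hölder's inequality give $E[W\mid G]=Z(D)$ and
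$$EW^2=\sum_\omega m(\omega)\chi_D(\omega)\,E\big[\lambda_n[D]\,Y_D(\omega)\big]\le\kappa Z(D)^2.$$
Since the conditional mean does not depend on $G$, calls that share a guide are uncorrelated. The average of $\lceil720\sqrt N/\varepsilon\rceil$ calls therefore has variance at most $\varepsilon^2Z(D)^2/360$. Do the same for $\wp_n$ and divide. Q.E.D.

The calls of a block can be made side by side, so no link is used more than four times. Each processor performs a number of arithmetic operations and draws that is polynomial in $q$, $N$, $1/\varepsilon$ and the number of its own focal elements. Taking medians over $O(q+\log(N/\delta))$ runs of (a) makes all local degrees of belief at all nodes accurate simultaneously, with probability $1-\delta$.

The words are short. Suppose all positive input masses are at least $2^{-b}$, where $b\ge1$, and consider the largest absolute logarithm of a mass in a list. Combination at worst adds these quantities, and thinning adds $O(b+\log(qut))$. Each $\rho_j$ lies between $1/(2q+2)$ and $qu$, so Rule 3 adds $O(b+|U|\log(qut))$. Every transmitted number thus has absolute logarithm $O(N(b+\log(qut)))$ and needs $O(\log u)$ significant bits. So a word fits in $O(q+\log(Nb/\varepsilon))$ bits.

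## VI. Lower Bounds

We now allow arbitrary schemes, with any encoding, unlimited computation and shared random bits. The order and lengths of the messages are fixed in advance, so that silence carries no information. A scheme is *one-way* if nothing is sent away from the root.

We use the theorem of Chakrabarti and Regev[15]: if two parties hold $x,y\in\{\pm1\}^m$ with $|\langle x,y\rangle|\ge2\sqrt m$, then any protocol with shared randomness that finds the sign of $\langle x,y\rangle$ with probability $2/3$ on every such pair exchanges $\Omega(m)$ bits.

**Theorem 6.1.** For every integer $K\ge1$ there are $c_K>0$ and $q_K$ with the following property. Suppose $q\ge q_K$, $N\ge3$, $0<\varepsilon\le1/8$ and $q\le N/\varepsilon^2\le q^K$. Then there is a qualitative Markov tree with $N$ nodes and at most $q$ cells per partition, and a cell at its root, such that any scheme by which the root, for all inputs, finds the belief in this cell to within $\varepsilon$ with probability $2/3$

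**(a)** sends at least $c_K\sqrt{qN}/\varepsilon$ bits over some link, and

**(b)** sends at least $c_K\,qN/\varepsilon^2$ bits over some link if it is one-way.

**Proof:** Implied constants may depend on $K$. By taking the median of a constant number of runs, we may assume that the scheme fails with probability at most $1/100$. Put
$$k=\max(K+2,18),\qquad c=\frac1{2^k-1},\qquad M=\Big\lfloor\frac{N-1}2\Big\rfloor\ge\frac N4.$$
Let $d$ be the largest power of $2$ not exceeding $c^2q/64$. For large $q$ we have $d^{k-1}\ge q^K$.

*The tree.* Let $V=\{1,\dots,k\}\times\{0,1\}^{\log_2d}\times\{\pm1\}$. Let $\Theta=\{\pm1\}\times V^M$, with coordinates $h,v_1,\dots,v_M$. The root has the partition by $h$. A path of $M$ *spine* nodes is attached to it, the $s$th having the partition by $(h,v_s)$. To the $s$th spine node is attached a *leaf* with the partition by $v_s$. If $N$ is even, attach to the root a copy of itself with vacuous evidence.

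No partition has more than $4kd\le q$ cells. Each coordinate occurs in a connected set of nodes, so a coordinate occurring on both sides of a separating set occurs in that set. Hence this is a qualitative Markov tree. Let $\beta$ be the largest number of bits on a link between a leaf and the spine.

*The evidence.* Let $L\le N/\varepsilon^2$ be a power of $4$, to be chosen later. Index the Hadamard matrix $H_{ij}=(-1)^{i\cdot j}$ by binary strings of length $\log_2L$. It is symmetric, and $H^2=L\cdot\mathrm{Id}$. Since $L\le d^{k-1}$, we can pad each index $i$ with zeros and cut it into strings $i_1,\dots,i_{k-1}$ of length $\log_2d$.

The evidence at a leaf is specified by a matrix $x\in\{\pm1\}^{L\times d}$. Choose $i$ uniformly. Put $f_p(z)=(-1)^{i_p\cdot z}$ for $p<k$, and $f_k(z)=x_{iz}$. The focal element is
$$S=\{(p,z,-f_p(z)):1\le p\le k,\ z\in\{0,1\}^{\log_2d}\}.$$

The evidence at a spine node is specified by a real $L\times d$ matrix $w$ with $\sum|w_{jz}|\le1$. Choose $(j,z)$ with probability $|w_{jz}|$, and let $\sigma$ be the sign of $w_{jz}$. With the remaining probability, take a fixed $(j,z)$ and a fair sign $\sigma$. Put $(z_1,\dots,z_k)=(j_1,\dots,j_{k-1},z)$, and choose $\tau\in\{\pm1\}^k$ uniformly subject to $\prod_p\tau_p=\sigma$. Let $B_{+1}=\{(p,z_p,\tau_p):1\le p\le k\}$, and let $B_{-1}$ be the same set with $\tau_k$ negated. The focal element is $\{(h,v):v\in B_h\}$.

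The root gives mass $1/2$ to each value of $h$.

The set $S$ misses $B_h$ exactly when the $k$ signs in $B_h$ are the values $f_p(z_p)$, whose product is $H_{ij}x_{iz}$. Given $i,j,z,\sigma$, this has probability $2^{-k}(1+h\sigma H_{ij}x_{iz})$. Therefore
$$\Pr[S\text{ meets }B_h]=(1-2^{-k})(1-hca),\qquad a=\langle x,Hw\rangle/L\in[-1,1].\tag{6.1}$$
Let $x^s,w^s,a_s$ refer to the $s$th leaf and spine node. Dempster's rule gives
$$\mathrm{Bel}^T(h=-1)=\frac{\prod_s(1+ca_s)}{\prod_s(1+ca_s)+\prod_s(1-ca_s)}=\frac{1+\tanh\Lambda}2,\tag{6.2}$$
where $\Lambda=\sum_s\operatorname{artanh}(ca_s)$. If $|\Lambda|\ge4\varepsilon$, an estimate of (6.2) to within $\varepsilon$ reveals the sign of $\Lambda$. Put $\Delta=\sum_sa_s$. Since $|\operatorname{artanh}y-y|\le|y|^3$ for $|y|\le1/2$,
$$|\Lambda-c\Delta|\le c^3\sum_sa_s^2.\tag{6.3}$$

*Part (a).* Choose $L$ so that $\Delta_0=2\sqrt{M/d}\,/L$ satisfies $8\varepsilon/c\le\Delta_0<32\varepsilon/c$. This is possible with $1\le L\le N/\varepsilon^2$, because $d\le c^2q/64\le c^2M/(16\varepsilon^2)$.

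Suppose two parties hold $x,y\in\{\pm1\}^{MLd}$ with $|\langle x,y\rangle|\ge2\sqrt{MLd}$. They apply a shared random permutation to the coordinates and cut their vectors into $L\times d$ matrices $x^s$ and $y^s$. The first party simulates the leaves, using the $x^s$. The second simulates all other nodes, using
$$w^s=Hy^s/(L^{3/2}d).$$
The Cauchy–Schwarz inequality gives $\sum|w^s_{jz}|\le1$, as required.

Now $a_s=\langle x^s,y^s\rangle/(L^{3/2}d)$. So $\Delta=\langle x,y\rangle/(L^{3/2}d)$, and $\Delta_0\le|\Delta|\le M$. A sum of $Ld$ signs sampled without replacement has variance at most $Ld$. Using also $\Delta_0<4/c$, we get
$$E\sum_sa_s^2\le\frac{\Delta^2}M+\frac{\Delta_0^2}4\le\frac{2|\Delta|}c.$$
By (6.3) and Markov's inequality, $|\Lambda-c\Delta|\le c|\Delta|/2$ with probability at least $1-4c$. In that case $\Lambda$ has the sign of $\langle x,y\rangle$, and $|\Lambda|\ge4\varepsilon$.

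The parties thus find this sign with probability above $2/3$, exchanging at most $M\beta+1$ bits. By [15], $\beta=\Omega(Ld)$. Finally, $Ld>c\sqrt{Md}/(16\varepsilon)=\Omega(\sqrt{qN}/\varepsilon)$.

*Part (b).* Choose $L$ so that $\eta=\sqrt{M/L}$ satisfies $160\varepsilon/c\le\eta<320\varepsilon/c$. This is possible with $1\le L\le N/\varepsilon^2$ for large $q$, because $M/\varepsilon^2\ge q/4$.

Choose the matrices $x^s$ independently and uniformly. Independently, let each $w^s$ have a single non-zero entry, a fair sign $\sigma_s$ in a uniform position $(j_s,z_s)$. Given the $w^s$, the number $L\Delta$ is a sum of $ML$ independent fair signs. Hence $E\Delta^2=E\sum_sa_s^2=\eta^2$ and $E\Delta^4\le3\eta^4$. Hölder's inequality then gives $E|\Delta|\ge\eta/\sqrt3$.

By (6.3) and Markov's inequality,
$$\Pr\big[|\Lambda-c\Delta|>c\eta/40\big]\le40c^2\eta\le1600c<1/100.$$
Let $\gamma=1$ if the root's estimate exceeds $1/2$, and $\gamma=-1$ otherwise. Outside an event of probability at most $1/50$, $\gamma$ is the sign of $\Delta$ whenever $|\Delta|\ge\eta/20$. Applying the Cauchy–Schwarz inequality on that event gives
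$$E[\gamma\Delta]\ge\frac\eta{\sqrt3}-2\Big(\frac\eta{20}+\frac\eta{\sqrt{50}}\Big)>\frac\eta6.\tag{6.4}$$

Let $\Pi$ consist of the leaves' messages and all random bits of the scheme. Write $x$ and $w$ for the families of all $x^s$ and $w^s$, and put $\bar x=E[x\mid\Pi]$. The coordinates of $x$ are independent, and $\Pi$ contains at most $M\beta$ bits of information about $x$. Pinsker's inequality, summed over the coordinates, therefore gives $E\|\bar x\|^2\le2M\beta$.

Since the scheme is one-way, $(x,\Pi)$ is independent of $w$, and $\gamma$ is a function of $(\Pi,w)$. Consequently
$$\big(E[\gamma\Delta]\big)^2\le E\Big(\frac1L\sum_s\sigma_s(H\bar x^s)_{j_sz_s}\Big)^2=\frac{E\|\bar x\|^2}{L^2d}\le\frac{2\eta^2\beta}{Ld}.$$
With (6.4), this gives $\beta\ge Ld/72=\Omega(qN/\varepsilon^2)$. Q.E.D.

Since $K$ is arbitrary, any general bound of the form $q^{O(1)}N^\alpha\varepsilon^{-\alpha'}$ must have $\alpha\ge1/2$ and $\alpha'\ge1$. For one-way schemes it must have $\alpha\ge1$ and $\alpha'\ge2$. The masses in the hard instances are at least $q^{-O(1)}$, so the difficulty does not come from numerical precision.

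The case $N=3$, with $q\le\varepsilon^{-2}\le q^K$, has two further consequences.

First, the term $1/\varepsilon^2$ in Theorem 5.1(a) is unavoidable; Liberty et al.[16] prove related bounds for sketches. Run any scheme with the guarantee of Theorem 5.1(a), with vacuous evidence everywhere except at the leaf. The leaf can simulate this run by itself and send the transcript of its link. After $O(k)$ repetitions, the spine node knows to within $\varepsilon$, with probability $99/100$, the plausibilities of all $2^{k-1}$ sets $B_{-1}$ arising from its matrix in part (b). Their average, divided by $2(1-2^{-k})$, is (6.2). The proof of (b) therefore forces $\Omega(q/\varepsilon^2)$ bits on this link. Adding more vacuous nodes does not affect the argument.

Second, Gopalan et al.[10] ask how many bits two parties need to estimate the probability that their independent random subsets of a $q$-element set are disjoint. They record the lower bounds $\Omega(\varepsilon^{-2/3})$ and $\Omega(q/\sqrt\varepsilon)$ and the upper bound $O(q/\varepsilon)$. When $M=1$, an estimate of this probability to within $\varepsilon$ gives (6.2) to within $\varepsilon$, by (6.1). The proof of (a) therefore gives $\Omega(\sqrt q/\varepsilon)$ in this range, matching the exponent of $1/\varepsilon$ in their upper bound.

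## VII. Conclusion

The qualitative Markov condition of Shenoy, Shafer and Mellouli[1] is enough, with no assumption about conflict or about the form of the evidence, to support propagation with messages that grow only as the square root of the size of the tree. This rate is optimal, and it can be reached only if the nodes also send messages away from the node that wants the answer.

Our scheme is randomized and approximate, whereas theirs is exact, and theirs remains preferable when $2^q$ is small. We have also not determined the exact dependence on $q$. Measured in bits, our upper and lower bounds for one degree of belief differ by a factor of order $q$ for one-way schemes and of order $q^{3/2}$ in general.
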